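# A Patient Agent Can Cost Less Than a Myopic One: Learning from Realized Costs in a Quadratic Incentive Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A Principal (P) who learns an Agent's (A's) private type from his actions can suffer linear regret once A plans ahead. We revisit the quadratic-Gaussian incentive game of Velicheti, Bose and Başar, and let P use a signal that their analysis sets aside: her own realized cost. P knows the horizon $T$, commits in advance, and is restricted to their affine mean feedback policies. Two values of the cost parameter are excluded. When P sees her cost through Gaussian noise, her optimal Bayesian regret against an agent who minimizes his undiscounted total cost is $(C+o(1))\sqrt{\log T}$, and we determine $C$. Against a myopic agent, the optimal regret is of order $\log T$. One policy attains both rates. When P sees her cost exactly, her regret can be kept bounded against either agent.

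## 1 Introduction

In incentive design, a principal P announces how she will react to an agent A, so that A's best response serves her objective (Başar, 1984). If the costs depend on a parameter $\theta$ known only to A, she pays an information rent. Velicheti et al. (2026) ask whether repetition removes this rent in a scalar quadratic game. They show that explore-then-commit has regret $O(\sqrt T)$ against a myopic agent, and that a forward-looking agent can drive its regret up to order $T$.

The strongest result we know for this game is due to Güçlü et al. (2026). With bounded types and a budget $C_T$ on A's squared deviations from myopic play, they show that the minimax regret has order $\max\{\log T,\min\{C_T,T\}\}$. It is thus never below $\log T$, and it is linear when the budget is linear. They also exhibit a fixed, biased learning rule that benefits from a little manipulation. In related models, Amin et al. (2013) prove a linear lower bound against an undiscounted buyer, and Haghtalab et al. (2022) obtain sublinear regret by relying on A's discounting.

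Both papers on the quadratic game learn from A's actions alone. Yet in the model of Velicheti et al. (2026), P also sees her realized cost. They note that it carries information about $\theta$, and leave it unused. This signal is not an external measurement, since A's hidden action moves it. We ask: *how far can it reduce P's regret?*

We keep their game, Gaussian prior, baseline and class of incentive policies. We allow the cost to be observed with Gaussian noise of variance $\sigma_c^2\ge0$. Call A *patient* if he minimizes his total cost over $T$ rounds, with no limit on his deviations. For a cost parameter $\beta\notin\{1,\sqrt3-1\}$ and $\sigma_c>0$, we show that the optimal regret of a committed principal against a patient agent is

$$
(1+o(1))\left(1+\frac{3(1-\beta)^2}{\beta(\beta^2-\beta+2)}\right)\sigma_c\sqrt{(2+\sqrt3)\log T}. \tag{1}
$$

No behavior of A, even a fully cooperative one, gives less. Against a myopic agent, every policy has regret at least of order $\log T$. So with noisy cost feedback, an optimizing principal strictly prefers the patient agent. For $\sigma_c=0$, the original information structure, the optimal regret is bounded.

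Our policy ties the sum of P's announced estimates to an audit of her costs. This makes A's objective comparable to P's regret. He then finds it worthwhile to communicate $\theta$, which he can do cheaply through the timing of rare spikes in her cost.

Several ingredients have a history. Riordan & Sappington (1988) remove rents using ex post signals, and Mezzetti (2004) uses realized payoffs, both with monetary transfers. Ananthakrishnan et al. (2024) contrast learning from external signals with learning from interaction. Long & Deng (2026) obtain logarithmic loss in an allocation problem with explicit reports and noisy profits. Our audit and quota are in the spirit of Radner (1985) and Jackson & Sonnenschein (2007), and the audit statistic is an orthogonal score in the sense of Neyman (1959). Signaling by pulse position is classical (Verdú, 1990), and Sahai (2006) uses it sequentially. Our lower bound begins with a change of measure in the style of Verdú & Han (1994). What is new here is the alignment of incentives in Lemma 1 and the matching bounds that give (1).

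## 2 The Incentive Game and Its Stage Costs

P chooses $u\in\mathbb R$ and A chooses $v\in\mathbb R$. For a parameter $\beta>0$, their costs are

$$
c_P=(\theta-u-v)^2+2u^2+\beta v^2,\qquad c_A=(\theta-u-v)^2+v^2 .
$$

P observes $y=v+w$, where $w\sim\mathcal N(0,\sigma_w^2)$ and $\sigma_w>0$. Define

$$
Q=\frac{1-\beta}{\beta},\quad k=\frac{\beta^2+2\beta-2}{\beta(3\beta+2)},\quad \alpha=\frac{\beta}{1+\beta^2},\quad b=\frac{2\beta}{3\beta+2},\quad \lambda=\frac{\beta^2-\beta+2}{\beta}>0 .
$$

The affine mean feedback policy with estimate $z$ is $u=\gamma(y;z)=kz+Qy$. A's myopic response to it is $v^\star(\theta;z)=\alpha(\theta-kz)$. At $\beta=\sqrt3-1$ we have $k=0$, so the policy does not depend on $z$ and there is nothing to learn. We assume $k\neq0$ throughout.

Let $e=z-\theta$ be P's error and $d=v-v^\star(\theta;z)$ be A's deviation. Completing the square gives

$$
\mathbb E_w[c_A]=\alpha\beta k^2\left[(e-h\theta)^2+\kappa d^2\right]+Q^2\sigma_w^2,\qquad h=\frac{1-k}{k},\quad \kappa=\frac1{(\alpha\beta k)^{2}}. \tag{2}
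$$

For P's cost, center the action and its observation at $v^\star(z;z)=2z/(3\beta+2)$. That is, put

$$
a=v-v^\star(z;z)=d-\alpha e,\qquad \eta=y-v^\star(z;z)=a+w .
$$

Direct expansion yields

$$
c_P=bz^2+3Q^2\eta^2+\mu,\qquad \mu=\lambda a^2+e\left(e-2bz+\frac{2a}{\beta}\right)+2Q(a+e)w . \tag{3}
$$

Averaging over $w$, we obtain

$$
\mathbb E_w[c_P]=b\theta^2+3Q^2\sigma_w^2+\ell(e,d),\qquad \ell(e,d)=\varphi e^2+2\rho\,ed+\psi d^2, \tag{4}
$$

where $\varphi=\alpha^2k^2(1+\beta)(3\beta+2)$, $\psi=\lambda+3Q^2$ and $\rho=1/\beta-\alpha\psi$. The form $\ell$ is positive definite. Indeed, $c_P$ is strictly convex, and $(e,d)$ determines the displacement of the mean actions from its minimizer through a linear map that is invertible when $k\ne0$.

## 3 The Repeated Game with Cost Feedback

The type $\theta\sim\mathcal N(z_0,\sigma_0^2)$, with $\sigma_0>0$, is drawn once and shown to A. In round $t=1,\dots,T$, P announces $z_t$, A chooses $v_t$, and P plays $u_t=\gamma(y_t;z_t)$. She then observes

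$$
\tilde c_t=c_P(u_t,v_t;\theta)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma_c^2).
$$

All noises are independent of each other and of $\theta$. From her observations, P can compute $\eta_t$ and the residual

$$
G_t=\tilde c_t-bz_t^2-3Q^2\eta_t^2=\mu_t+\xi_t .
$$

Given $z_t$, the pairs $(\eta_t,G_t)$ and $(y_t,\tilde c_t)$ determine each other.

A *policy* chooses $z_t$ from past observations. It may depend on $T$ and on the model parameters, and P commits to it. A *strategy* chooses $v_t$ from $\theta$, the announcements $z_1,\dots,z_t$, and past observations. Both are measurable and may be randomized.

The baseline is the cost of $z_t\equiv\theta$ against myopic play. By (4), the regret and its two components are

$$
\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\ell(e_t,d_t),\qquad \mathcal E=\mathbb E\sum_{t=1}^Te_t^2,\qquad \mathcal D=\mathbb E\sum_{t=1}^Td_t^2 .
$$

Since $\ell$ is positive definite, $\mathrm{Regret}(T)\asymp\mathcal E+\mathcal D$.

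The *myopic* strategy is $d_t\equiv0$. A strategy is *patient* if A's expected total cost, averaged over $\theta$, is within $1$ of its infimum over all strategies. Patient strategies always exist and include all exact best responses. By (2), a patient strategy minimizes

$$
W=\mathbb E\sum_{t=1}^T\left[e_t^2-2h\theta e_t+\kappa d_t^2\right] \tag{5}
$$

up to an additive $O(1)$. The middle term is A's motive to manipulate.

We write

$$
L=\log T,\qquad D_T=\frac{\sigma_c}{\lambda}\sqrt{(2+\sqrt3)L},
$$

so that (1) equals $(1+o(1))\psi D_T$. The letters $c,C$ denote positive constants that may change between lines. They do not depend on $T$, the policy or the strategy. We take $T$ to be sufficiently large.

## 4 A Lower Bound for Every Policy

Let $\sigma_c>0$, and fix any policy and strategy with $\mathcal E\le L$ and $\mathcal D<\infty$. We show that P must have received about $\frac12\log t$ nats by time $t$, and then compute the least cost of delivering them. Fix an integer $M\geq3$ such that $E_M=\{|\theta|\le M\}$ has probability at least $3/4$. In this section, $c$ and $C$ may depend on $M$.

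**The information that P needs.** Let $p_w$ and $p_c$ be the densities of the two noises. Define a reference law $\mathbb Q$ under which $\theta$ and the players' random seeds keep their distribution, but $(\eta_t,G_t)$ is drawn from the density

$$
p_w(\eta)\left[(1-\epsilon_t)p_c(G)+\frac{\epsilon_t}{2}e^{-|G|}\right],\qquad
\epsilon_t=\begin{cases}1/2,&|z_t|>M+1,\\ 1/(2tL),&\text{otherwise.}\end{cases}
$$

Under $\mathbb Q$, P's observations and announcements are independent of $\theta$. Let $\Lambda_t$ be the log-likelihood ratio of the true law to $\mathbb Q$ through round $t$.

The average $\tilde z_t=t^{-1}\sum_{s\le t}z_s$ satisfies $\mathbb E(\tilde z_t-\theta)^2\le L/t$. Hence the event $\{|\tilde z_t-\theta|\le L/\sqrt t\}$ has true probability at least $1-1/L$. Its $\mathbb Q$-probability is at most $CL/\sqrt t$, because the prior density is bounded. Changing measure, for each $t$ we get

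$$
\Pr\left\{\Lambda_t\le\tfrac12\log t-2\log L\right\}\le\frac1L+\frac{\sqrt t}{L^2}\cdot\frac{CL}{\sqrt t}\le\frac CL . \tag{6}
$$

**The information that a round supplies.** Given the past, $\theta$ and the seeds, the true density of $(\eta_t,G_t)$ at its realized value is $p_w(w_t)p_c(\xi_t)$. Therefore

$$
\Lambda_t-\Lambda_{t-1}=\frac{a_t^2+2a_tw_t}{2\sigma_w^2}+\iota_t,
$$

where $\iota_t$ is the contribution of $G_t$. Keeping one mixture component at a time gives

$$
\iota_t\le2\epsilon_t+\frac{\mu_t^2+2\mu_t\xi_t}{2\sigma_c^2},
\qquad
\iota_t\le\log\frac1{\epsilon_t}+|\mu_t|+|\xi_t|+C. \tag{7}
$$

Work on $E_M$, and put $r_t=e_t^2+d_t^2$ and $\zeta_t=1+|w_t|+|\xi_t|$. By (3),

$$
a_t^2\le Cr_t,\qquad |\mu_t|\le C(r_t+\sqrt{r_t})(1+|w_t|).
$$

Each round is of one of three kinds, determined before its noise is drawn.

*Far rounds* have $|z_t|>M+1$. Then $r_t\ge1$, and the second bound in (7) gives $\iota_t\le Cr_t\zeta_t$.

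*Quiet rounds* have $|z_t|\le M+1$ and $|d_t|\le M^2$. Here we use the first bound. The terms $2\epsilon_t$ sum to at most $2$. Since $r_t\le C$, we have $\mu_t^2\le Cr_t(1+|w_t|)^2$. The terms $\mu_t\xi_t$ are martingale differences.

*Loud rounds* have $|z_t|\le M+1$ and $|d_t|>M^2$. Then $|e_t|\le2M+1$, so $|\mu_t|+|\xi_t|\le\lambda d_t^2+C|d_t|\zeta_t$. Define

$$
f_t=\min\left\{\frac{\lambda^2d_t^4}{2\sigma_c^2},\ \log t\right\}.
$$

If $f_t=\log t$, the second bound gives $\iota_t\le f_t+\log(2L)+Cd_t^2\zeta_t$. Otherwise $|d_t|\le CL^{1/4}$, and the first bound gives $\iota_t\le f_t+C|d_t|^3\zeta_t^2$. In both cases,

$$
\iota_t\le f_t+CL^{1/4}d_t^2\zeta_t^2 .
$$

Set $f_t=0$ in rounds that are not loud, and let $F_t=\sum_{s\le t}f_s$. Two martingales have appeared: the sum of $a_tw_t$, and the sum of $\mu_t\xi_t$ over quiet rounds. By Doob's inequality, their absolute maxima on $E_M$ have expectation at most $C\sqrt{\mathcal E+\mathcal D}$. Collecting terms, there is a random variable $Y\ge0$ such that

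$$
\Lambda_t\le F_t+Y\ \text{ on $E_M$ for all }t\le T,\qquad \mathbb EY\le C\left(1+\mathcal E+L^{1/4}\mathcal D\right). \tag{8}
$$

**A myopic agent.** Here $\mathcal D=0$ and $F_t\equiv0$. By (6) at $t=T$ and (8), $Y\ge L/3$ with probability at least $1/2$. Hence $\mathcal E\ge cL$. The same conclusion is trivial if our assumption $\mathcal E\le L$ fails.

**An arbitrary agent.** Suppose that $\mathcal E+\mathcal D=O(\sqrt L)$. Then $\mathbb EY=O(L^{3/4})$, so $Y\le L^{7/8}$ with probability $1-o(1)$. Let $t_0=0$, and apply (6) at the times $t_i=\lfloor T^{i/M}\rfloor$, $1\le i\le M$. On a subset of $E_M$ of probability $\Pr(E_M)-o(1)$, we obtain

$$
F_{t_i}\ge\frac{(i-1)L}{2M},\qquad 0\le i\le M .
$$

Work on this subset, and put $V_t=F_t+L/M$. Then $V_0=L/M$ and $V_T\ge L/2$. For $t_i\le t<t_{i+1}$, we have $\log(t+1)\le(i+1)L/M\le2V_t$. Thus $f_t\le2V_{t-1}$ in every round: no round can more than triple $V$. It follows that

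$$
\sqrt{V_t}-\sqrt{V_{t-1}}=\frac{f_t}{\sqrt{V_{t-1}+f_t}+\sqrt{V_{t-1}}}
\le\frac{\sqrt{f_t}}{\sqrt{3/2}+\sqrt{1/2}}=\frac{\sqrt{f_t}}{\sqrt{2+\sqrt3}} .
$$

Sum over $t$, and use $d_t^2\ge\sigma_c\sqrt{2f_t}/\lambda$, to get

$$
\sum_{t\text{ loud}}d_t^2\ge\left(1-\sqrt{2/M}\right)D_T .
$$

In a loud round $|e_t|\le3|d_t|/M$, so $\ell(e_t,d_t)\ge(\psi-6|\rho|/M)d_t^2$. In all other rounds $\ell\ge0$. Take expectations, let $T\to\infty$, and then let $M\to\infty$. This gives $\mathcal D\ge(1-o(1))D_T$ and $\mathrm{Regret}(T)\ge(1-o(1))\psi D_T$.

For the regret bound, the assumption $\mathcal E+\mathcal D=O(\sqrt L)$ costs nothing, since it holds whenever $\mathrm{Regret}(T)\le\psi D_T$. We have established the following.

**Theorem 1.** *Let $\sigma_c>0$ and $\beta\ne\sqrt3-1$. Choose any policy and any strategy for each $T$. As $T\to\infty$:*

1. *$\mathrm{Regret}(T)\ge(1-o(1))\psi D_T$.*
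2. *If $\mathcal E+\mathcal D=O(\sqrt{\log T})$, then $\mathcal D\ge(1-o(1))D_T$.*
3. *If A is myopic, then $\mathrm{Regret}(T)\ge c\log T$.*

## 5 Listen-Audit-Settle Incentive Policies

From now on assume also that $\beta\neq1$, so that $Q\ne0$. This section allows any $\sigma_c\ge0$. Put

$$
x_t=kz_t+\frac{y_t}{\alpha}=\theta+\frac{d_t+w_t}{\alpha},\qquad \bar x_t=\frac1t\sum_{s\le t}x_s .
$$

Let $N=2\lfloor T/6\rfloor$ and $H=T-2N$, so that $N\geq T/4$ and $H\ge T/3$. A listen-audit-settle (LAS) policy has three phases.

*Listen.* For $t\le H$, P follows a listening rule, which is arbitrary for now.

*Audit.* For the next $N$ rounds, she announces the constant $z=\bar x_H$. She records $\eta_t$, $G_t$ and

$$
\chi_t=\eta_t^2-\sigma_w^2,\qquad U_t=\eta_tG_t-\lambda(\eta_t^3-3\sigma_w^2\eta_t)-2Q\sigma_w^2\eta_t .
$$

Let $\bar\eta,\bar\chi,\bar G,\bar U$ be their averages over the audit. With $\omega=1+|z|$ and a constant $K$ to be chosen, she computes

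$$
\hat\theta=z-\frac{\bar U}{2Q\sigma_w^2},\qquad \Pi=K\omega^2\sqrt{\bar\eta^2+\bar\chi^2+\bar G^2}.
$$

*Settle.* In the last $N$ rounds, she announces $z_t=\bar z+(-1)^t\Pi$. Here $\bar z$ is chosen to meet the quota

$$
\sum_{t=1}^Tz_t=T\hat\theta . \tag{9}
$$

If $\hat\theta$ were unbiased given $\theta$ under every strategy, the quota would cancel the middle term of (5). It is not unbiased, but we now show that the oscillation $\Pi$ charges A more than he can gain from the bias.

**Incentives under an arbitrary strategy.** Let $S=\sum_{t\le T}e_t^2$, and suppose that $\mathcal E=\mathbb ES$ is finite. Write $e=z-\theta$ for the error during the audit. Since $N$ is even,

$$
S\ge N(e^2+\Pi^2). \tag{10}
$$

In particular $\mathbb E\bar\chi^2<\infty$. As $\chi_t\ge-\sigma_w^2$, each $\eta_t$ in the audit has a finite fourth moment, and hence so does each $a_t$. The conditional expectations below therefore exist.

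Given the past, $\theta$ and $v_t$, the means of $\eta_t$, $\chi_t$ and $\eta_t^3-3\sigma_w^2\eta_t$ are $a_t$, $a_t^2$ and $a_t^3$. By (3), the means of $G_t$ and $U_t$ are, respectively,

$$
\lambda a_t^2+e\left(e-2bz+\frac{2a_t}\beta\right),\qquad
2Q\sigma_w^2e+ea_t\left(e-2bz+\frac{2a_t}\beta\right). \tag{11}
$$

Let $\mathcal F$ be generated by $\theta$, the seeds and the noises of the first $H$ rounds. Then $e$, $z$ and $\omega$ are $\mathcal F$-measurable. Put $g=(g_1,g_2,g_3)=\mathbb E[(\bar\eta,\bar\chi,\bar G)\mid\mathcal F]$. Averaging (11) over the audit gives

$$
g_3=\lambda g_2+e\left(e-2bz+\frac{2g_1}{\beta}\right),\qquad
\mathbb E[\hat\theta-\theta\mid\mathcal F]=-\frac{e}{2Q\sigma_w^2}\left[(e-2bz)g_1+\frac{2g_2}\beta\right]. \tag{12}
$$

By (10) and Jensen's inequality,

$$
\mathbb E[S\mid\mathcal F]\ge\frac T4\left(e^2+K^2\omega^4\|g\|^2\right). \tag{13}
$$

We bound the manipulation term $X=2|h\theta|\cdot|\mathbb E[\sum_te_t\mid\mathcal F]|$ in two cases. The constants $C$ here depend only on $\beta$ and $\sigma_w$.

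If $|e|\le4\omega$, then $|\theta|\le5\omega$. By (9), (12) and (13),

$$
X\le CT\omega^2|e|\,\|g\|\le\frac CK\,\mathbb E[S\mid\mathcal F].
$$

If $|e|>4\omega$, then $|e-2bz|\ge\frac23|e|$, because $b<2/3$. The first identity in (12) gives

$$
\tfrac23|e|\le\frac{|g_3|+\lambda|g_2|}{|e|}+\frac{2|g_1|}{\beta}\le C\|g\| .
$$

Hence $|\theta|\le\frac54|e|\le C\|g\|$. Using $2|h\theta e_t|\le e_t^2/4+4h^2\theta^2$ and (13), we get

$$
X\le\tfrac14\mathbb E[S\mid\mathcal F]+4h^2T\theta^2\le\left(\frac14+\frac C{K^2}\right)\mathbb E[S\mid\mathcal F].
$$

Fix $K$ so large that $X\le\frac12\mathbb E[S\mid\mathcal F]$ in both cases. Then the middle term of (5) has absolute value at most $\mathcal E/2$. If instead $\mathcal E=\infty$, then $W=\infty$, since $e_t^2-2h\theta e_t\ge e_t^2/2-2h^2\theta^2$. This proves our first lemma.

**Lemma 1.** *Let $\beta\notin\{1,\sqrt3-1\}$. There is a constant $K=K(\beta,\sigma_w)$ such that, under every LAS policy and every strategy,*

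$$
\tfrac12\mathcal E+\kappa\mathcal D\le W\le\tfrac32\mathcal E+\kappa\mathcal D .
$$

Thus A, in minimizing his own cost, also minimizes P's regret up to a constant factor and an additive constant.

**The cost of auditing.** Suppose that A plays myopically after round $H$, and that $\|\bar x_H-\theta\|_p=O(T^{-1/2})$ for each fixed $p$. During the audit, $a_t=-\alpha e$. Given $\mathcal F$, the vectors $(\eta_t,\chi_t,G_t,U_t)$ are then i.i.d. Their entries are polynomials in $(e,z,w_t,\xi_t)$, and by (11) their conditional means are divisible by $e$.

Each audit average therefore has conditional second moment at most $(e^2+1/N)$ times a fixed polynomial in $(e,z)$. All moments of $e$ and $z=\theta+e$ are bounded in $T$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\left[e^2+\Pi^2+(\hat\theta-\theta)^2\right]=O(1/T).
$$

Let $S_H=\sum_{t\le H}e_t^2$. The quota gives $N(\bar z-\theta)=T(\hat\theta-\theta)-\sum_{t\le H+N}e_t$, and so

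$$
N(\bar z-\theta)^2\le\frac2N\left[T^2(\hat\theta-\theta)^2+T(S_H+Ne^2)\right].
$$

Since $S=S_H+Ne^2+N(\bar z-\theta)^2+N\Pi^2$, we arrive at the following.

**Lemma 2.** *Under an LAS policy, if A is myopic after round $H$ and $\|\bar x_H-\theta\|_p=O(T^{-1/2})$ for every fixed $p$, then $\mathcal E=O(1+\mathbb ES_H)$.*

## 6 The Case with Noisy Costs

Let $\sigma_c>0$. We design a listening rule that gives A the option of signaling at the cost identified in Theorem 1.

**The listening rule.** Put $B=\log L$ and $n_j=\lceil T^{3^{-j}}\rceil$, with $n_0=T$. Let $J$ be the largest integer with $3^{-J}L\ge B^2$. Then

$$
J\le B,\qquad n_J\ge e^{B^2},\qquad \log n_J=O(B^2),\qquad 2n_j\le n_{j-1}\le n_j^3\quad(1\le j\le J).
$$

For $1\le j\le J$, frame $j$ consists of rounds $n_j+1,\dots,2n_j$. The frames are disjoint, occur in decreasing order of $j$, and end before round $H$.

At the start of frame $j$, divide the interval $\bar x_{n_j}\pm B/\sqrt{n_j}$ into $n_j$ equal cells, one for each round of the frame. At its end, P finds the round with the largest $G_t$. She lets $m_j$ be the midpoint of the corresponding cell.

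She announces $z_1=z_0$ and, for $1\le t<H$,

$$
z_{t+1}=\begin{cases}m_j,&\text{if }2n_j\le t<2n_{j-1}\text{ and }|m_j-\bar x_t|\le3B/\sqrt t\text{ for some }j\le J,\\ \bar x_t,&\text{otherwise.}\end{cases} \tag{14}
$$

A wrong message does little harm. Suppose that $m_j$ is used at time $t+1$ and that $|m_j-\theta|>2|\bar x_t-\theta|$. Then (14) forces $t\le36B^2/(m_j-\theta)^2$, so all such rounds together contribute at most $36B^2$ for each $j$. On every sample path, therefore,

$$
S_H\le e_1^2+4\sum_{t<H}(\bar x_t-\theta)^2+36B^3 . \tag{15}
$$

**A myopic agent.** Here $\bar x_t-\theta\sim\mathcal N(0,\sigma_w^2/(\alpha^2t))$. By (15) and Lemma 2, $\mathrm{Regret}(T)=\varphi\mathcal E=O(L)$.

**A pulse strategy.** Consider the following strategy for A. In frame $j$, he selects the round whose cell is nearest to $\theta$. In that round he deviates by

$$
\delta_j=\left(\frac{\sigma_c\sqrt{2\log n_j}}{\lambda}\right)^{1/2}+B^2 .
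$$

In all other rounds he is myopic. Denote the resulting values of $\mathcal E$ and $\mathcal D$ by $\mathcal E_0$ and $\mathcal D_0$. Since $\sum_{j\ge1}3^{-j/2}=(\sqrt3+1)/2$,

$$
\mathcal D_0=\sum_{j=1}^J\delta_j^2\le(1+o(1))\frac{\sigma_c}\lambda\sqrt{2L}\cdot\frac{\sqrt3+1}2=(1+o(1))D_T . \tag{16}
$$

We now show that $\mathcal E_0=O(B^3)$. The pulses sum to $O(L)$, and none occurs until after round $n_J$, where $\sqrt{n_J}\gg L$. Hence, for all $t\le H$,

$$
\alpha|\bar x_t-\theta|\le\frac1t\Big|\sum_{s\le t}w_s\Big|+\frac1{\sqrt t}.
$$

Thus $\|\bar x_t-\theta\|_p=O(t^{-1/2})$ for each $p$. So Lemma 2 applies, and (15) gives $\|S_H\|_2=O(L)$.

Let $\Omega_0$ be the event on which all of the following hold:

- $|\theta|\le L$, and $|w_t|\le L$ for all $t\le H$.
- $|\bar x_t-\theta|\le B/\sqrt t$ for all $t\le H$.
- $|w_t|\le B\sigma_w$ and $|\xi_t|\le B\sigma_c$ in every pulse round.
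- $\xi_t\le\sigma_c(\sqrt{2\log n_j}+B)$ throughout frame $j$, for every $j$.

The second condition follows from the Gaussian maximal inequality on $O(L)$ dyadic blocks. The others follow from Gaussian tail bounds and a union bound, noting that each pulse round is selected before its noise is drawn. Together these give $\Pr(\Omega_0^c)\le CLe^{-cB^2}=o(L^{-2})$. By Cauchy–Schwarz, $\mathbb E[S_H;\Omega_0^c]=o(1)$.

On $\Omega_0$, rule (14) ensures that $|e_t|\le4B/\sqrt{n_J}=o(L^{-2})$ in every frame. In a round of frame $j$ without a pulse, (3) gives $|\mu_t|\le CL|e_t|\le1$. Hence

$$
G_t\le\sigma_c\left(\sqrt{2\log n_j}+B\right)+1 .
$$

In the pulse round, (3) gives

$$
G_t\ge\lambda\delta_j^2-CB\delta_j\ge\sigma_c\sqrt{2\log n_j}+(\lambda B^2-CB)\delta_j ,
$$

which is larger. So P decodes every pulse correctly. On $\Omega_0$ the type lies in the interval that was divided, and therefore

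$$
|m_j-\theta|\le Bn_j^{-3/2}\le B/\sqrt{n_{j-1}} .
$$

For $2n_j\le t<2n_{j-1}$ with $t<H$, this gives $|m_j-\bar x_t|\le(1+\sqrt2)B/\sqrt t$. Thus $m_j$ is used in all of these rounds, and they contribute at most $2B^2$ to $S_H$. The rounds up to $2n_J$ contribute $O(\log n_J)=O(B^2)$ in expectation. Summing over $j$ and applying Lemma 2, we obtain

$$
\mathcal E_0=O(B^3)=o(\sqrt L). \tag{17}
$$

**A patient agent.** A patient agent need not use the pulse strategy, but he does at least as well, up to $O(1)$. Lemma 1, (16) and (17) imply that his strategy satisfies

$$
\tfrac12\mathcal E+\kappa\mathcal D\le W\le\tfrac32\mathcal E_0+\kappa\mathcal D_0+O(1)\le(1+o(1))\kappa D_T . \tag{18}
$$

In particular, $\mathcal E+\mathcal D=O(\sqrt L)$. Part 2 of Theorem 1 now gives $\mathcal D\ge(1-o(1))D_T$. Substituting this back into (18) yields $\mathcal E=o(\sqrt L)$ and $\mathcal D=(1+o(1))D_T$. Since $|\mathbb E\sum_te_td_t|\le\sqrt{\mathcal E\mathcal D}$, the regret equals $(1+o(1))\psi D_T$.

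Together with Theorem 1, this proves our main result.

**Theorem 2.** *Let $\sigma_c>0$ and $\beta\notin\{1,\sqrt3-1\}$. Against every patient strategy, the LAS policy with listening rule (14) has*

$$
\mathrm{Regret}(T)=(1+o(1))\left(1+\frac{3(1-\beta)^2}{\beta(\beta^2-\beta+2)}\right)\sigma_c\sqrt{(2+\sqrt3)\log T}.
$$

*No sequence of affine mean feedback policies achieves a smaller leading constant against any strategy. Against the myopic agent, the same policy has regret $\Theta(\log T)$, which is the optimal order in this class.*

## 7 The Case with Exact Costs

Now let $\sigma_c=0$, as in Velicheti et al. (2026). Let P announce $z_1=z_2=z_0$. A myopic agent plays the same action $v=\alpha(\theta-kz_0)$ in both rounds, and

$$
\tilde c_t-3u_t^2=-2(\theta-v)u_t+(\theta-v)^2+\beta v^2,\qquad t=1,2 .
$$

Because $Q\neq0$, the monitoring noise makes $u_1\ne u_2$ almost surely. The slope through these two points reveals $\theta-v=(1-\alpha)\theta+\alpha kz_0$. As $\alpha\le1/2$, it reveals $\theta$.

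Let the listening rule solve this equation as though A were myopic, and announce the solution in rounds $3,\dots,H$. Under myopic play $\mathbb ES_H=2\sigma_0^2$, so Lemma 2 gives $\mathcal E=O(1)$. By Lemma 1, myopic play achieves $W=O(1)$. Every patient strategy then has $W=O(1)$, and Lemma 1 again gives $\mathcal E+\mathcal D=O(1)$.

Conversely, $z_1$ is independent of $\theta$ under any policy, so $\mathcal E\ge\sigma_0^2$. We record the conclusion.

**Theorem 3.** *Let $\sigma_c=0$ and $\beta\notin\{1,\sqrt3-1\}$. One LAS policy has regret $O(1)$ against the myopic strategy and against every patient strategy. Under every policy and strategy, the regret is at least $c\sigma_0^2$.*

## 8 Discussion and Conclusion

In this game, the linear regret caused by a forward-looking agent is a consequence of ignoring the cost sequence. Once P audits her costs, A's patience works in her favor. A patient agent will pay now to improve her estimate later, and a myopic agent will not.

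The rate and the constant in (1) have a simple reading. A spike of height about $\sigma_c\sqrt{2\log t}$ stands out among $t$ noisy costs, so its position carries $\log t$ nats. It improves P's accuracy from $t^{-1/2}$ to $t^{-3/2}$, which suffices until time $t^3$. Summing the spikes at times $T^{1/3},T^{1/9},\dots$ produces the factor $\sqrt{2+\sqrt3}$. The factor $\psi/\lambda$ appears because only $\lambda d^2$ of a spike's cost $\psi d^2$ shows up in the residual. The leading constant depends on neither $\sigma_w$ nor the parameters of the prior.

Our results are asymptotic, and the separation between $\sqrt{\log T}$ and $\log T$ emerges slowly. The proofs use commitment, a known horizon, Gaussian noise with known variances, and the fixed slope $Q$. At $\beta=1$ the lower bounds of Theorem 1 still hold, but the audit fails because $u_t$ no longer responds to $y_t$. We have not determined the optimal regret there, nor for agents whose discount factor lies strictly between zero and one.
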